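\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\GC}{\ensuremath{\mathcal{GC}^2}}
\newcommand{\gA}{\mathfrak{A}}
\newcommand{\gB}{\mathfrak{B}}
\newcommand{\gC}{\mathfrak{C}}
\newcommand{\bu}{\bar u}
\newcommand{\bw}{\bar w}
\newcommand{\bp}{\bar p}
\newcommand{\near}{\mathrm{near}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\move}{\mathrm{move}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\dexp}{\textsc{ExpTime}}
\newcommand{\nexp}{\textsc{NExpTime}}

\begin{document}

\title[The limits of path-functional dependencies in $\GC$]{The Limits of Path-Functional Dependencies in the Guarded Two-Variable Fragment with Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the extensions of the guarded two-variable fragment with counting by general path-functional dependencies, according to the shapes and numbers of dependencies allowed. With a database, any number of dependencies whose determined path is a prefix of a determining path, and one `fork' (such as an ordinary functional dependency), satisfiability and finite satisfiability are decidable, and \dexp-complete for bounded arity. Allowing a second fork, or a single dependency of any other non-trivial shape, makes both problems undecidable.
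\end{abstract}

\maketitle

\section{Introduction}

A \emph{path-functional dependency} says that individuals which agree on certain chains of attributes also agree on a further chain. Reading chains from left to right, a personnel database might be subject to the following:
\begin{align}
\mathrm{office}\ \mathrm{building},\ \ \mathrm{office}\ \mathrm{number} &\ \to\ \mathrm{office}, \label{ex:prefix}\\
\mathrm{address}\ \mathrm{postCode} &\ \to\ \mathrm{address}\ \mathrm{town}, \label{ex:fork}\\
\mathrm{department} &\ \to\ \mathrm{office}\ \mathrm{building}. \label{ex:wide}
\end{align}
The last of these, for instance, says that the members of a department have their offices in one building. The number of chains on the left is the \emph{arity}. If the chain on the right is empty, so that the individuals themselves must coincide, the dependency is a \emph{key}.

These constraints are due to Weddell~\cite{Wed89}, and have been studied mainly in description logics~\cite{TW08}. Dependencies other than keys are known to interact badly with inverses. Calvanese, De~Giacomo and Lenzerini~\cite{CDL01} showed that unary functional dependencies make the logic $\mathcal{DLR}$ undecidable, whereas non-unary ones leave it in \dexp. Toman and Weddell~\cite{TW05} showed that path-functional dependencies together with inverse features lead to undecidability, and gave two conditions on terminologies that restore membership in \dexp.

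The \emph{guarded two-variable fragment with counting}, $\GC$, has inverses and counting, and can also say that two functions take the same value, or that one undoes the other. Kourtis and Pratt-Hartmann~\cite{KP17} proved that its satisfiability and finite satisfiability problems remain \dexp-complete in the presence of a database and of unary and binary path-functional dependencies. All of their dependencies are keys. In this paper we determine how far that restriction can be lifted.

The \emph{shape} of a dependency records the lengths of its chains and of their common prefixes. Apart from the trivial ones, there are three kinds of shape. In a \emph{prefix dependency}, such as~\eqref{ex:prefix} or a key, the right-hand chain is a prefix of a left-hand chain. In a \emph{fork}, such as~\eqref{ex:fork}, it is obtained from a left-hand chain by changing the last letter. The remaining dependencies, such as~\eqref{ex:wide}, we call \emph{wide}. Essentially the first two forms occur as a syntactic restriction in the tractable description logic of~\cite{TW14}. We prove the following, both for satisfiability and for finite satisfiability.
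\begin{itemize}
\item Every wide shape has an instance which, by itself, makes $\GC$ undecidable. Any two fork shapes, equal or not, have instances which together do the same. No database is needed (Theorem~\ref{thm:lower}).
\item With a database, arbitrarily many prefix dependencies and one fork, $\GC$ is decidable, and \dexp-complete if the arity is bounded. There may even be many forks, provided that they all exchange the same two letters (Theorem~\ref{thm:upper}).
\end{itemize}
This settles decidability under every restriction on the number of dependencies of each shape (Corollary~\ref{cor:class}). The proviso on letters is needed: the two forks $f\to h$ and $g\to h$ already give \nexp-hardness (Proposition~\ref{prop:nexp}). The reductions of~\cite{CDL01,TW05} are free to choose their dependencies. To our knowledge, neither undecidability for one dependency of a prescribed shape nor decidability of $\GC$ with one ordinary functional dependency was known.

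Our strategy for the lower bounds is to make the given dependencies say that two permutations commute; this occupies Section~\ref{sec:grids}. The difficulty with the upper bound is that the argument of~\cite{KP17} starts by removing short cycles from a model, while a fork can force short cycles to exist. We therefore replace a model by a \emph{skeleton}, in which the forced cycles are accounted for by blocks of polynomial size, and contract each block to a point. Section~\ref{sec:patterns} shows how to forbid certain patterns in $\GC$, Section~\ref{sec:blocks} treats the contraction, Section~\ref{sec:skeletons} constructs the skeletons, and Section~\ref{sec:complexity} combines these steps.

\section{Preliminaries}

\subsection{The logic}
Signatures consist of constants and of unary and binary predicates. The formulas of $\GC$ are built from atoms in the variables $x,y$ (equality included, constants excluded) by Boolean connectives, by applying $\forall$ or $\exists$ to formulas with at most one free variable, and by guarded counting $\exists_{\ge C}\,y\,(\alpha\wedge\theta)$, and likewise for $x$. Here the \emph{guard} $\alpha$ is an atom $r(x,y)$ or $r(y,x)$, and $C$ is written in binary.

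\begin{thm}[\cite{Kaz04,Pra07}]\label{thm:gc}
The satisfiability and finite satisfiability problems for $\GC$ are \dexp-complete.
\end{thm}

We follow the conventions of~\cite{KP17}. A \emph{database} is a finite set of ground literals, and distinct constants denote distinct elements. Certain binary predicates, the \emph{key predicates}, must be interpreted as graphs of total functions without fixed points. For a word $\bu$ of functions, $a\cdot\bu$ is the result of applying its letters to $a$ from left to right.

\subsection{Dependencies and their shapes}
A \emph{dependency} of arity $n\ge1$ is an expression
\[
\delta:\qquad \bu_1,\dots,\bu_n\to\bw ,
\]
where the $\bu_i$ and $\bw$ are words of key predicates. It holds in a structure if $a\cdot\bw=b\cdot\bw$ whenever $a\cdot\bu_i=b\cdot\bu_i$ for all $i$. The dependencies of~\cite{KP17} are those with $\bw=\epsilon$ and $n\le2$. We call $\delta$
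\begin{itemize}
\item \emph{trivial}, if some $\bu_i$ is a prefix of $\bw$ (such a dependency always holds);
\item a \emph{prefix dependency}, if it is not trivial and $\bw$ is a prefix of some $\bu_i$;
\item a \emph{fork on $\{f,g\}$}, if it is neither of these, and $\bu_i=\bp h$ and $\bw=\bp h'$ for some $i$ and $\bp$, where $\{h,h'\}=\{f,g\}$;
\item \emph{wide}, in all remaining cases.
\end{itemize}
The prefixes of $\bu_1,\dots,\bu_n,\bw$ form a rooted tree. Two dependencies of the same arity have the same \emph{shape} if some isomorphism of their trees matches up the corresponding words. The kind of a dependency depends only on its shape. A dependency is \emph{generic} if distinct non-root nodes of its tree end in distinct letters. Every shape has a generic instance.

\subsection{Normal forms, registers and cycles}
The \emph{label} of a pair $(a,b)$ of distinct elements is the set of atoms $r(x,y)$ and $r(y,x)$ that it satisfies. If the label is non-empty, $a$ and $b$ are \emph{adjacent}, written $\mathrm{adj}(a,b)$. This defines the \emph{graph} of a structure. If a $\GC$-formula $\theta(x,y)$ implies that $x$ and $y$ are equal or adjacent, then $\forall x\forall y(r(x,y)\leftrightarrow\theta)$ can be written in $\GC$. We may therefore name $\theta$ by a fresh predicate and use it as a guard.

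We say that we can \emph{express} a condition if we can compute in polynomial time a $\GC$-sentence such that a structure meets the condition just in case it has an expansion satisfying the sentence.

\begin{lem}\label{lem:nf}
Any $\GC$-sentence can be expressed in the normal form
\begin{equation}\label{eq:nf}
\forall x\forall y\,(\mathrm{adj}(x,y)\to\beta)\ \wedge\ \forall x\,\gamma\ \wedge\ \eta .
\end{equation}
Here $\beta$ is quantifier-free; $\gamma$ is a Boolean combination of atoms in $x$ and formulas $\exists_{\ge C}\,y\,(o(x,y)\wedge x\ne y)$, with $o$ a binary predicate; and $\eta$ is a Boolean combination of sentences $\exists x\,p(x)$ and $\exists x\,\neg p(x)$, with $p$ a unary predicate.
\end{lem}
\begin{proof}
We use the standard renaming of innermost quantified subformulas by fresh unary atoms $q$. For $\exists_{\ge C}\,y\,(\alpha\wedge\theta)$, add $o(x,y)\leftrightarrow(\alpha\wedge\theta)$ to $\beta$, with $o$ fresh; distinct non-adjacent elements satisfy this automatically. Then define $q$ in $\gamma$, using the threshold $C-1$ or $C$ according as $y=x$ is a witness or not. For a sentence $\exists x\,\theta$, add $p(x)\leftrightarrow\theta$ to $\gamma$, and let $\eta$ say that $q$ holds everywhere if $\exists x\,p(x)$, and nowhere otherwise. Finally, add what remains of the original sentence to $\gamma$.
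\end{proof}

Given a bound $C$ in binary, a \emph{register} $X$ is a tuple of unary predicates giving each element $a$ a number $X(a)\in\{0,\dots,C\}$ in binary. We can express sums and comparisons of the registers at one element, by using a fresh unary predicate for each gate of a Boolean circuit. We can also sum over successors.

\begin{lem}\label{lem:sum}
For registers $X,Y$ and a binary predicate $r$, we can express that $X(a)=\min\big(C,\sum_{b:\,r(a,b)}Y(b)\big)$ for all $a$.
\end{lem}
\begin{proof}
First let $Y$ be constantly $1$. Take pairwise disjoint subrelations $r_j$ of $r$, one for each bit position. Require $a$ to have exactly $2^j$ successors under $r_j$ if bit $j$ of $X(a)$ is set, and none otherwise. If $X(a)<C$, require these to be all the $r$-successors of $a$. In general, use this case to obtain registers $Z_j$ which count, up to $C$, the $r$-successors at which bit $j$ of $Y$ is set. Then require $X=\min(C,\sum_j2^jZ_j)$.
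\end{proof}

The next lemma is well known; see~\cite{Ott04,Pra09}.

\begin{lem}\label{lem:girth}
If a $\GC$-sentence has a (finite) model, then for every $N$ it has a (finite) model whose graph has no cycle of length at most $N$.
\end{lem}
\begin{proof}
We may take the sentence to be in normal form. Orient the edges of a model $\gA$. Let $G$ be a group generated by these edges, in which no non-empty reduced word of length at most $N$ is the identity. Free groups are residually finite, so $G$ can be taken finite if $A$ is. On $A\times G$, let $(a,\xi)$ satisfy the same one-variable atoms as $a$. For each edge $e=(a,b)$, give $((a,\xi),(b,\xi e))$ the label of $(a,b)$, and leave all other labels empty. The projection onto $A$ is a label-preserving bijection on the neighbours of each element, so~\eqref{eq:nf} still holds. Any cycle spells a reduced word equal to the identity.
\end{proof}

\section{Forcing Grids}\label{sec:grids}

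For $c\in\{1,2\}$, a \emph{$c$-frame} is a set $A$ with permutations $r,s$ and a colouring $\chi:A\to\mathbb Z_4$ such that
\[
\chi(a\cdot r)=\chi(a)+1,\qquad \chi(a\cdot s)=\chi(a)+c ,
\]
and such that $s$ is an involution if $c=2$. For $e\in\mathbb Z_4$, put
\[
a\cdot r_e=\begin{cases}a\cdot r&\text{if }\chi(a)+e\in\{0,1\},\\ a\cdot r^{-1}&\text{otherwise.}\end{cases}
\]
In a $1$-frame, define $s_e$ from $s$ in the same way. We call $r,s,r_e,s_e$ the \emph{basic functions}. They all change colours, and so have no fixed points. The \emph{kernel} of a function is the relation of having the same image under it.

\begin{lem}\label{lem:kernel}
(i) The pairs of distinct elements identified by $r_e$ are exactly the pairs $\{a,a\cdot r^2\}$ with $\chi(a)+e\in\{0,1\}$. (ii) For $0\le d\le j$, the functions $r^dr_{e+j-d}$ and $r^jr_e$ have the same kernel.
\end{lem}
\begin{proof}
If distinct elements have the same image, then one of them, say $a$, is moved by $r$ and the other by $r^{-1}$. The other is therefore $a\cdot r^2$. Conversely, if $\chi(a)+e\in\{0,1\}$, then $\chi(a\cdot r^2)+e\in\{2,3\}$, and both elements are sent to $a\cdot r$. For (ii), observe that $r^jr_e=r^dr_{e+j-d}\,r^{j-d}$ and that $r$ is injective.
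\end{proof}

Let $\bu_1,\dots,\bu_n\to\bw$ be a generic fork or a generic wide dependency, and let $m=|\bw|$. No $\bu_i$ is a prefix or an extension of $\bw$. Hence $m\ge1$, and each $\bu_i$ consists of its longest common prefix with $\bw$, of some length $d_i<m$, followed by a non-empty \emph{tail}. If the dependency is wide and $d_i=m-1$, the tail has length at least $2$.

We shall interpret the letters by basic functions. The function given to a letter will depend only on where its node leaves $\bw$ and how far beyond that point it lies. By genericity, such an interpretation is well defined.

\begin{lem}\label{lem:wide}
The letters of a generic wide dependency $\delta$ can be interpreted by basic functions so that, in every $2$-frame, $\delta$ holds if and only if $sr^2=r^2s$.
\end{lem}
\begin{proof}
Suppose first that $m\ge2$. Interpret $\bw$, letter by letter, as $r^{m-2}sr_2$. Interpret the tail of $\bu_i$ as
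\[
r_{m-2-d_i}\,r\cdots r\quad\text{if }d_i\le m-2,\qquad\qquad s\,r_0\,r\cdots r\quad\text{if }d_i=m-1 ,
\]
where the final strings of $r$'s may be empty. By Lemma~\ref{lem:kernel}(ii) in the first case, and since $s$ is an involution in the second, $\bu_i$ has the same kernel as $r^{m-2}r_0$. As $r$ is a bijection, $\delta$ is equivalent to $r_0\to sr_2$. By Lemma~\ref{lem:kernel}(i), this says that $a\cdot sr_2=a\cdot r^2sr_2$ whenever $\chi(a)\in\{0,1\}$. For such $a$, the function $r_2$ moves $a\cdot s$ by $r$ and moves $a\cdot r^2s$ by $r^{-1}$. So $\delta$ says that
\begin{equation}\label{eq:comm}
a\cdot sr^2=a\cdot r^2s
\end{equation}
whenever $\chi(a)\in\{0,1\}$.

Suppose now that $m=1$, so that every $\bu_i$ is a tail of length at least $2$. Interpret $\bw$ as $r_0$, and each $\bu_i$ as $s\,r_2\,r\cdots r$. The pairs identified by $\bu_i$ are then $\{a\cdot s,\,a\cdot r^2s\}$ with $\chi(a)\in\{2,3\}$. The function $r_0$ moves the first member by $r$ and the second by $r^{-1}$. So $\delta$ says that~\eqref{eq:comm} holds whenever $\chi(a)\in\{2,3\}$.

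Finally, since $s$ is an involution, \eqref{eq:comm} holds at $a$ if and only if it holds at $a\cdot s$. As $s$ exchanges the colours $\{0,1\}$ and $\{2,3\}$, in both cases $\delta$ says that~\eqref{eq:comm} holds everywhere.
\end{proof}

\begin{lem}\label{lem:twoforks}
The letters of two generic forks with no letter in common can be interpreted by basic functions so that, in every $1$-frame, both forks hold if and only if $s^2=r^2$.
\end{lem}
\begin{proof}
Take $e=0$ for one fork and $e=2$ for the other. Interpret $\bw$ as $r^{m-1}s_e$, and the tail of $\bu_i$ as $r_{e+m-1-d_i}\,r\cdots r$. By Lemma~\ref{lem:kernel}(ii), the fork is equivalent to $r_e\to s_e$. By Lemma~\ref{lem:kernel}(i), this says that $a\cdot s=a\cdot r^2s^{-1}$ whenever $\chi(a)+e\in\{0,1\}$. The two values of $e$ cover all colours.
\end{proof}

A \emph{domino system} is a finite set of tiles with horizontal and vertical compatibility relations. We use the theorem of Gurevich and Koryakov~\cite{GK72} (see also~\cite{BGG97}): the domino systems that tile some torus $\mathbb Z_N^2$ are recursively inseparable from those that do not tile $\mathbb N^2$.

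\begin{thm}\label{thm:lower}
Let $K$ consist of one generic wide dependency, or of two generic forks with no letter in common. For this fixed $K$, it is undecidable, given a $\GC$-sentence $\varphi$, whether $\varphi\wedge K$ is satisfiable, and whether it is finitely satisfiable.
\end{thm}
\begin{proof}
Let $c=2$ in the first case and $c=1$ in the second. Given a domino system, take binary predicates $r,s$ and unary predicates for the colours and the tiles. Let $\varphi$ state that:
\begin{enumerate}
\item[(a)] $r$, $s$ and the colours form a $c$-frame;
\item[(b)] each letter of $K$ denotes the basic function given by Lemma~\ref{lem:wide} or~\ref{lem:twoforks};
\item[(c)] some element carries a tile, and none carries two;
\item[(d)] if $a$ carries a tile, then $a\cdot r^2$ carries a horizontally compatible tile, and $a\cdot sr^{-1}$ a vertically compatible one.
\end{enumerate}
All of this can be written in $\GC$.

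In a model of $\varphi\wedge K$, the permutation $r^2$ commutes with $s$, and hence with $sr^{-1}$. If $a$ carries a tile, then placing the tile of $a\cdot r^{2i}(sr^{-1})^j$ at $(i,j)$ gives a tiling of $\mathbb N^2$.

Conversely, suppose that the system tiles $\mathbb Z_N^2$. Repeating the tiling, we may assume that $4$ divides $N$. On $\mathbb Z_N^2\times\{0,1\}$, put
\[
(i,j,0)\cdot r=(i,j,1),\quad (i,j,1)\cdot r=(i+1,j,0),\quad (i,j,0)\cdot s=(i,j+1,1),
\]
and
\begin{align*}
(i,j,1)\cdot s&=(i,j-1,0), & \chi(i,j,b)&=2i+j+b &&\text{if }c=2,\\
(i,j,1)\cdot s&=(i+1,j-1,0), & \chi(i,j,b)&=2i+b &&\text{if }c=1.
\end{align*}
This is a $c$-frame in which $r^2$ adds $1$ to the first coordinate. Thus $sr^2=r^2s$, and moreover $s^2=r^2$ if $c=1$. Interpret the letters as in (b), and let $(i,j,0)$ carry the tile at $(i,j)$. We obtain a finite model of $\varphi\wedge K$. A decision procedure for either problem would therefore separate the two inseparable sets.
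\end{proof}

Two forks on different pairs of letters can be costly even if the pairs overlap. The following proof adapts a counting argument of Tobies~\cite{Tob00}.

\begin{prop}\label{prop:nexp}
For $K=\{f\to h,\ g\to h\}$, the satisfiability and finite satisfiability problems for $\varphi\wedge K$, with $\varphi$ in $\GC$, are \nexp-hard.
\end{prop}
\begin{proof}
We reduce from the \nexp-hard problem of tiling the $2^n\times2^n$ torus with the first $n$ tiles prescribed~\cite{BGG97}. The sentence $\varphi$ says the following. There exists a \emph{point}. Each point carries two $n$-bit coordinates and a tile, respecting the prescribed tiles. Each point has exactly four $f$-predecessors, which are \emph{ports} of the kinds east, west, north and south, and the $f$-successor of every port is a point. The $g$-successor of a port has exactly two $g$-predecessors. These are ports of opposite kinds, whose points have correspondingly adjacent coordinates and compatible tiles. Finally, no element is the $h$-successor of more than $4^{n+1}$ ports.

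In a model, the points reachable through ports from a given point realize all $4^n$ pairs of coordinates. By $K$, their ports have a common $h$-successor. So there are at most $4^n$ such points, one for each pair of coordinates, and they form a tiling.

Conversely, given a tiling, create the points, the ports and their $g$-successors as described, and add two elements $o,o'$. Let $h$ send every port to $o$. Let $f,g,h$ send $o$ to $o'$, and every other non-port to $o$. This is a finite model of $\varphi\wedge K$.
\end{proof}

\section{Encoding Patterns in $\GC$}\label{sec:patterns}

We turn to the upper bound. In this section and the next, no predicate has a built-in meaning.

A \emph{route} $R$ is an acyclic non-deterministic automaton whose transitions are labelled by binary predicates, with one initial state and a different, single, final state. We write $R_{ij}(a,b)$ if there are a path from state $i$ to state $j$, labelled $r_1\cdots r_l$, and a \emph{walk} $a=a_0,\dots,a_l=b$ with $r_e(a_{e-1},a_e)$ for all $e$. Consecutive elements of a walk may be equal. We write $R(a,b)$ when $i$ is initial and $j$ is final.

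A \emph{pattern} is a non-empty connected conjunction of atoms $R(v,v')$, with $R$ a route and $v,v'$ distinct variables. It may also contain one inequality $v_1\ne v_2$, provided that it contains atoms $r(v_1,v_0)$ and $r'(v_2,v_0)$ whose routes are single predicates. A \emph{match} is a satisfying assignment, and a structure with no match \emph{avoids} the pattern.

In the next proof, the predicates $L$ are the `fan' predicates of~\cite{KP17}, and the use of counting to detect the inequality comes from the same paper. That path queries with boundedly many atoms can be rolled up at polynomial cost is shown in~\cite{BR19}.

\begin{lem}\label{lem:patterns}
Given a $\GC$-sentence $\psi$ and a finite set $\Pi$ of patterns with at most $m$ atoms each, we can compute a $\GC$-sentence which is (finitely) satisfiable if and only if $\psi$ has a (finite) model avoiding $\Pi$. For fixed $m$, this takes polynomial time.
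\end{lem}
\begin{proof}
We conjoin to $\psi$, for each pattern, the universal closures of the formulas below. Let $V$ be the set of variables of the pattern.

\smallskip\noindent\emph{Closed walks.}
For each route $R$ and states $i,j$, take a predicate $L^R_{ij}(x)$, with intended meaning $R_{ij}(x,x)$. Write $L^R_{ii}(x)$ and $L^R_{ij}(x)\wedge L^R_{jl}(x)\to L^R_{il}(x)$, together with
\begin{align*}
r(x,x)&\to L^R_{ij}(x) &&\text{for transitions } i\xrightarrow{r}j,\\
r(x,y)\wedge L^R_{i'j'}(y)\wedge r'(y,x)&\to L^R_{ij}(x) &&\text{for transitions } i\xrightarrow{r}i',\ j'\xrightarrow{r'}j.
\end{align*}
Let $\move^R_{ij}(x,y)$ be the disjunction of $L^R_{ii'}(x)\wedge r(x,y)$ over all transitions $i'\xrightarrow{r}j$.

\smallskip\noindent\emph{Partial matches.}
Let $\emptyset\ne U\subseteq V$. An atom $\alpha=R(v,v')$ \emph{leaves} $U$ if $v\in U$ and $v'\notin U$, and \emph{enters} $U$ if $v\notin U$ and $v'\in U$. In either case it \emph{crosses} $U$. For each $W\subseteq U$, and each map $q$ choosing a state in the route of every crossing atom, take a unary predicate $P_{U,W,q}$. It is intended to hold at $a$ when there is an assignment $\mu$ on $U$ such that:
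\begin{itemize}
\item $\mu$ sends $W$ to $a$, and satisfies all route atoms with both variables in $U$;
\item for each leaving atom $\alpha=R(v,v')$, we have $R_{\mathrm{init},q(\alpha)}(\mu(v),a)$;
\item for each entering atom $\alpha=R(v,v')$, we have $R_{q(\alpha),\mathrm{fin}}(a,\mu(v'))$.
\end{itemize}
We omit the superscript $R$ when it is the route of $\alpha$. For $U\ne V$, put
\[
\step_{U,q,q'}(y,x)=\bigwedge_{\alpha\text{ leaves }U}\move_{q(\alpha),q'(\alpha)}(y,x)\ \wedge\bigwedge_{\alpha\text{ enters }U}\move_{q'(\alpha),q(\alpha)}(x,y).
\]
Some atom crosses $U$, by connectedness, so this formula can serve as a guard. Write
\begin{align}
\textstyle\bigwedge_{\alpha\text{ enters }\{v\}}L_{q(\alpha),\mathrm{fin}}(x)&\to P_{\{v\},\{v\},q}(x),\label{eq:P1}\\
P_{U,W,q}(y)\wedge\step_{U,q,q'}(y,x)&\to P_{U,\emptyset,q'}(x),\label{eq:P2}\\
P_{U_1,W_1,q_1}(x)\wedge P_{U_2,W_2,q_2}(x)&\to P_{U_1\cup U_2,\,W_1\cup W_2,\,q}(x).\label{eq:P3}
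\end{align}
In~\eqref{eq:P1}, $q$ gives every leaving atom its initial state. In~\eqref{eq:P3}, the sets $U_1,U_2$ are disjoint, the maps $q_1,q_2$ agree where both are defined, and $q$ is the restriction of $q_1\cup q_2$ to the atoms crossing $U_1\cup U_2$.

\smallskip\noindent\emph{Prohibitions.}
If the pattern has no inequality, write $\neg P_{V,W,\emptyset}(x)$ for all $W$. Otherwise, consider each partition of $V$ into $U_0,U_1,U_2$ with $v_i\in U_i$, and each choice of maps $q_0,q_1,q_2$ for these sets which agree wherever two are defined. For $i=1,2$, put
\[
\theta_i(x,y)=\bigvee_{W\ni v_i}\Big(\big(x=y\wedge P_{U_i,W,q_i}(x)\big)\vee\bigvee_{q}\big(P_{U_i,W,q}(y)\wedge\step_{U_i,q,q_i}(y,x)\big)\Big),
\]
and write, for all $W$,
\begin{equation}\label{eq:P4}
\neg\big(P_{U_0,W,q_0}(x)\wedge\exists y\,\theta_1\wedge\exists y\,\theta_2\wedge\exists_{\ge2}\,y\,(\theta_1\vee\theta_2)\big).
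\end{equation}
The last three conjuncts say precisely that $\theta_1$ and $\theta_2$ have distinct witnesses. If routes have at most $N$ states, there are at most $3^{m+1}N^m$ predicates $P$ for each pattern. The construction is thus polynomial for fixed $m$.

\smallskip\noindent\emph{Correctness.}
Suppose that a model of $\psi$ avoids $\Pi$, and give the new predicates their intended meanings. The implications hold, by concatenation of walks. Moreover, $\theta_i(a,b)$ yields an assignment witnessing $P_{U_i,\emptyset,q_i}(a)$ and sending $v_i$ to $b$. Hence the failure of a prohibition would yield a match.

Conversely, suppose that the new sentence has a (finite) model. By Lemma~\ref{lem:girth}, it has one with no cycle of length at most $mN$. Assume that some pattern has a match $\mu$ in this model, and choose a walk and a run for each atom. The walks form a connected subgraph with at most $mN$ edges, which is therefore a tree $T$.

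Any closed walk in $T$ at $a$, read by $R$ from $i$ to $j$, gives $L^R_{ij}(a)$. This follows by induction on its length: a non-empty closed walk splits at an intermediate visit to $a$, or is one stationary step, or leaves and returns through the same neighbour of $a$.

Consider the walk of an atom $\alpha$, and let $b_0,\dots,b_l$ be the path in $T$ between its ends. Cutting successively at the last visits to $b_0,b_1,\dots$, we decompose the walk into closed walks at the $b_i$, separated by single steps. Let $q^{b_i}(\alpha)$ be the state at the start of the closed walk at $b_i$. Then $q^{b_0}(\alpha)$ is initial, and
\begin{equation}\label{eq:spine}
\move_{q^{b_i}(\alpha),\,q^{b_{i+1}}(\alpha)}(b_i,b_{i+1})\quad(i<l),\qquad L_{q^{b_l}(\alpha),\mathrm{fin}}(b_l).
\end{equation}

Root $T$ at $\mu(v_0)$, where $v_0$ is any variable if there is no inequality. Let $W_a$ be the set of variables sent to $a$, and $U_a$ the set of those sent into the subtree at $a$. Then $U_a$ is partitioned into \emph{pieces}: the singletons from $W_a$, and the non-empty sets $U_b$ for children $b$ of $a$. An atom crossing a piece has $a$ on its path, and one crossing $U_b$ has the edge $\{a,b\}$ on its path.

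We claim that $P_{U_a,W_a,q^a}(a)$ holds whenever $U_a\neq\emptyset$, with $q^a$ suitably restricted. Argue upwards from the leaves. By~\eqref{eq:spine}, rule~\eqref{eq:P1} gives $P_{\{v\},\{v\},q^a}(a)$ for $v\in W_a$, and rule~\eqref{eq:P2} gives $P_{U_b,\emptyset,q^a}(a)$ for the other pieces. (Note that $v_0\notin U_b$, so $U_b\ne V$.) Rule~\eqref{eq:P3} joins the pieces, proving the claim.

If there is no inequality, the claim contradicts a prohibition at the root $a$. Otherwise, $\mu(v_1)$ and $\mu(v_2)$ are distinct, and each is $a$ or a child of $a$. So $v_1$ and $v_2$ lie in different pieces $U_1,U_2$ at $a$, neither containing $v_0$. Join the remaining pieces to form $U_0$, and let each $q_i$ be the restriction of $q^a$. Then $\theta_i(a,\mu(v_i))$ holds for $i=1,2$, contradicting~\eqref{eq:P4}.
\end{proof}

\section{Contraction of Blocks}\label{sec:blocks}

Fix binary predicates $t,f,g$. Call a structure \emph{$M$-blocked} if its domain can be partitioned into blocks of at most $M$ elements so that:
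\begin{itemize}
\item all constants lie in one block;
\item whenever $t(a,b)$ holds, $a$ and $b$ lie in the same block, have the same $f$-successors, and have the same $g$-successors.
\end{itemize}
The second condition can force cycles. It becomes a guarded two-variable condition once the blocks are regarded as single elements.

\begin{lem}\label{lem:blocks}
Let $\psi$ be a $\GC$-sentence, $\Delta$ a database over constants $c_1,\dots,c_d$, where $1\le d\le M$, and $\Pi$ a finite set of patterns with at most $m$ atoms each. We can compute a $\GC$-sentence $\psi'$ and a finite set $\Pi'$ of patterns with at most $m$ atoms each, such that $\psi\wedge\Delta$ has a (finite) $M$-blocked model avoiding $\Pi$ if and only if $\psi'$ has a (finite) model avoiding $\Pi'$. For fixed $m$, and $M$ in unary, this takes polynomial time.
\end{lem}
\begin{proof}
Take $\psi$ in the form~\eqref{eq:nf}. For $1\le i,j\le M$, introduce unary predicates $S_i$, unary predicates $p_i$ for each unary $p$, and binary predicates $r_{ij}$ for each binary $r$. Require $r_{ij}(x,y)\to S_i(x)\wedge S_j(y)$. A structure $\gC$ for this signature defines a structure $\gC^\sharp$ on $\{(a,i):S_i(a)\}$, in which
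\[
p\big((a,i)\big)\iff p_i(a),\qquad r\big((a,i),(b,j)\big)\iff r_{ij}(a,b).
\]

We can express that $\gC^\sharp\models\psi$. The conjunct with $\beta$ becomes a one-variable condition for pairs $(a,i),(a,j)$, and a guarded condition for pairs $(a,i),(b,j)$ with $a\ne b$. In $\eta$, each existential quantifier acquires a disjunction over the indices $i$ with $S_i(x)$. For $\gamma$, the number of $o$-successors of $(a,i)$ other than itself is
\[
|\{j\ne i:o_{ij}(a,a)\}|+\sum_j|\{b\ne a:o_{ij}(a,b)\}|,
\]
and Lemma~\ref{lem:sum} computes this up to the largest threshold in $\gamma$.

To obtain $\psi'$, add the universal closures of
\[
t_{ij}(x,y)\to x=y,\qquad t_{ij}(x,x)\to\big(h_{il}(x,y)\leftrightarrow h_{jl}(x,y)\big)\qquad(h\in\{f,g\}).
\]
Add also that some $a$ satisfies $S_1,\dots,S_d$ and that $\Delta$ holds when $c_i$ is read as $(a,i)$. This is an existential sentence in one variable.

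For each pattern in $\Pi$, and each map $\iota$ from its variables to $\{1,\dots,M\}$, put the following pattern in $\Pi'$. In each atom $R(v,v')$, replace every transition $e\xrightarrow{r}e'$ by the transitions $(e,i)\xrightarrow{r_{ij}}(e',j)$. Take $(\mathrm{init},\iota(v))$ as the initial state and $(\mathrm{fin},\iota(v'))$ as the final state, and delete useless states; a single predicate thus remains a single predicate. Keep the inequality, if any, when $\iota(v_1)=\iota(v_2)$, and drop it otherwise. Then $\mu$ is a match of the new pattern in $\gC$ if and only if $v\mapsto(\mu(v),\iota(v))$ is a match of the old one in $\gC^\sharp$.

If $\gC$ satisfies $\psi'$ and avoids $\Pi'$, then $\gC^\sharp$ is an $M$-blocked model of $\psi\wedge\Delta$ avoiding $\Pi$. Conversely, every such model is isomorphic to some $\gC^\sharp$ of this kind: take the blocks as the elements of $\gC$, and number the members of each block, giving $c_i$ the number $i$. Both passages preserve finiteness.
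\end{proof}

With $t$ fresh and $\Pi$ empty, this lemma eliminates a database in polynomial time. The lack of a natural reduction of this kind is remarked on in~\cite[Section~7]{KP17}.

\section{Skeletons of Models}\label{sec:skeletons}

Call a finite set $K$ of dependencies \emph{tame} if it contains no wide dependency, and there is a pair $\{f,g\}$ such that each of its forks is a fork on $\{f,g\}$. Fix a $\GC$-sentence $\varphi$, a database $\Delta$ and a tame set $K$, over a signature $\sigma$. Discard the trivial dependencies. Let $\sigma$ have $d$ constants and $\kappa$ key predicates. We may assume $d\ge1$. If $\kappa=0$, then $K$ is empty and the preceding remark applies. Otherwise we may assume that $f$ and $g$ belong to $\sigma$, adding a copy of a key predicate if necessary.

Add to $\varphi$ the statement that the key predicates are total functions without fixed points, and put the result in the form~\eqref{eq:nf}, enlarging $\sigma$ accordingly. From now on, key predicates have these properties only in structures satisfying $\varphi$.

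Lemma~\ref{lem:girth} fails in the presence of $f\to g$. Indeed, if $a\ne b$ and $a\cdot f=b\cdot f\ne a\cdot g$, then $a$, $a\cdot f$, $b$, $a\cdot g$ is a cycle. Arbitrarily many elements may share their $f$- and $g$-values in this way, so we cannot put them all in a block. Instead, all but a few of them will give up their edges to these two values, and point to a leader which retains its own.

Extend $\sigma$ by a binary predicate $\ell$, a unary predicate $\sat$ whose instances are called \emph{satellites}, and unary predicates which store two $\sigma$-labels $\lambda_f(a),\lambda_g(a)$ at each element $a$. Write $\near(a,b)$ if $a=b$, or if $a$ and $b$ are adjacent through $\ell$ or a predicate of $\sigma$. Throughout, $h$ and $h'$ range over $\{f,g\}$, and $k$ over all key predicates. A structure $\gB$ for the extended signature is a \emph{skeleton} if the following hold.
\begin{enumerate}
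\item[(S1)] The relation $\ell$ is a total function whose values are not satellites. Every non-satellite has exactly one $h$-successor, for each $h$. We write $\hat h(a)$ for the $h$-successor of $\ell(a)$, and call $\hat f(a)$ and $\hat g(a)$ the \emph{poles} of $a$.
\item[(S2)] If $a$ is not a satellite, then its $h$-successor is $\hat h(a)$.
\item[(S3)] If $a$ is a satellite, then $\lambda_h(a)$ contains $h(x,y)$ and no atom $k(y,x)$. If its poles coincide, then $\lambda_f(a)=\lambda_g(a)$.
\item[(S4)] If $b$ is a pole of a satellite $a$, then $\near(a,b)$ fails, and $b$ is not a satellite having $a$ as a pole.
\end{enumerate}
The \emph{restoration} $\gB^+$ is obtained from the $\sigma$-reduct of $\gB$ by giving the pair $(a,\hat h(a))$ the label $\lambda_h(a)$, for every satellite $a$ and each $h$. By (S4), these are pairs of distinct elements whose labels were empty, and no pair is treated from both ends. By (S3), coinciding poles cause no conflict. If $\gB^+\models\varphi$, then (S2) and (S3) give
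\begin{equation}\label{eq:poles}
a\cdot h=\hat h(a)\quad\text{in }\gB^+\text{, for all }a.
\end{equation}

We define some further predicates in $\gB$. Let $\mathrm{id}$ be equality. Let $t$ and $\ell_{\sat}$ be the restrictions of the function $\ell$ to non-satellites and to satellites, respectively. Let $\ell_{k,h}$ be its restriction to those satellites $a$ with $k(x,y)\in\lambda_h(a)$. Let $k^\circ$ be the function that agrees with $\ell$ on the domains of $\ell_{k,f}$ and $\ell_{k,g}$, and is the identity elsewhere. Finally, put $M=(d+1)(2\kappa+2)$.

\begin{lem}\label{lem:exists}
Every model $\gA$ of $\varphi$ is the restoration of an $M$-blocked skeleton in which no constant is a satellite, and in which $\ell(a)=\ell(b)$ whenever $a\cdot f=b\cdot f$ and $a\cdot g=b\cdot g$ in $\gA$.
\end{lem}
\begin{proof}
Group the elements $a$ of $\gA$ into \emph{cells} according to the pair $(a\cdot f,a\cdot g)$. Choose a leader in each cell, and let $\ell$ send every element to the leader of its cell. Make $a$ a satellite unless it is a leader, or a constant, or satisfies $a=a\cdot hk$ for some $h$ and $k$. The element $a\cdot hk$ depends only on the cell of $a$. Hence a cell has at most $2\kappa+1$ non-satellites other than constants.

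For every satellite $a$, store the label of $(a,a\cdot h)$ as $\lambda_h(a)$, and then erase the labels of all these pairs. Since $a\ne a\cdot hk$, no stored label contains an atom $k(y,x)$, and (S3) follows. It also follows that an atom $k(b,b')$ is erased only if $b$ is a satellite. This gives (S1) and (S2), with $\hat h(a)=a\cdot h$.

For (S4), let $a$ be a satellite and $b=a\cdot h$. Since $h$ has no fixed point and $b=\ell(a)\cdot h$, the element $b$ is neither $a$ nor $\ell(a)$. Also $\ell(b)\ne a$, since $a$ is not a leader, and the $\sigma$-label of $(a,b)$ has been erased. Thus $\near(a,b)$ fails. Moreover $a\ne a\cdot hh'$, so $a$ is not a pole of $b$. We therefore have a skeleton, and its restoration is $\gA$.

Make each satellite a block. Make the non-satellites of each cell a block, and then merge the blocks that contain constants. No block has more than $M$ elements. The function $t$ stays within blocks, and (S2) gives the condition on successors.
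\end{proof}

\begin{lem}\label{lem:express}
We can compute in polynomial time a $\GC$-sentence $\psi$ which entails (S1), (S3) and the definitions of the auxiliary predicates, and such that a skeleton $\gB$ has an expansion satisfying $\psi$ if and only if $\gB^+\models\varphi$.
\end{lem}
\begin{proof}
The poles of $x$ coincide just in case $\exists y(\ell(x,y)\wedge\exists x(f(y,x)\wedge g(y,x)))$. So (S1), (S3) and the definitions can be written in $\GC$. We go through the conjuncts of~\eqref{eq:nf}.

Restoration does not affect $\eta$. The condition $\beta$ is imposed as it stands on pairs that are adjacent in the $\sigma$-reduct of $\gB$. On a restored pair $(a,\hat h(a))$, taken in either order, its truth depends only on $\lambda_h(a)$ and on the one-variable atoms true at $a$ and at $\hat h(a)$. Such an atom $\alpha$ holds at $\hat h(x)$ just in case $\exists y(\ell(x,y)\wedge\exists x(h(y,x)\wedge\alpha(x)))$. Hence $\beta$ can be imposed on restored pairs too.

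For $\gamma$, let $C$ be its largest threshold. We need the number, up to $C$, of $o$-successors $b\ne a$ of each $a$ in $\gB^+$. By (S4), they fall into three disjoint groups: those present in $\gB$; poles of $a$, if $a$ is a satellite; and satellites having $a$ as a pole. Lemma~\ref{lem:sum} counts the first group. Put $H(b)=\{f\}$ if the poles of $b$ coincide, and $H(b)=\{f,g\}$ otherwise. The second group has one member for each $h\in H(a)$ with $o(x,y)\in\lambda_h(a)$. For the third, use Lemma~\ref{lem:sum} to obtain registers
\[
Y_h(c)=\min\big(C,\ |\{b:\ \ell_{\sat}(b,c),\ h\in H(b),\ o(y,x)\in\lambda_h(b)\}|\big).
\]
Up to $C$, the size of the third group is $\sum_h\sum_{c:\,h(c,a)}Y_h(c)$, with the sum taken in $\gB$. A further use of Lemma~\ref{lem:sum} computes it.
\end{proof}

It remains to detect violations of $K$. Suppose that $\gB$ is a skeleton with $\gB^+\models\varphi$. Let $[k]$ be a route accepting exactly the three words
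\[
k,\qquad \ell_{k,f}\,f,\qquad \ell_{k,g}\,g .
\]
No stored label of a satellite contains $k(y,x)$. Hence $[k]$ defines in $\gB$ the function denoted by $k$ in $\gB^+$, and
\begin{equation}\label{eq:half}
\near\big(a,k^\circ(a)\big)\quad\text{and}\quad\near\big(k^\circ(a),a\cdot k\big)\qquad\text{for all }a.
\end{equation}
Here and below, $a\cdot k$ is evaluated in $\gB^+$. For a word $\bu=k_1\cdots k_l$, let $[\bu]$ be the concatenation $\mathrm{id}\,[k_1]\cdots[k_l]$. Given $\delta=(\bu_1,\dots,\bu_n\to\bw)$ and a route $R$, let $\pi(\delta,R)$ be the pattern
\begin{multline*}
\bigwedge_{i=1}^n\big([\bu_i](z,z_i)\wedge[\bu_i](z',z_i)\big)\wedge R(z,v_1)\wedge R(z',v_2)\\
\wedge\ \near(v_1,v_0)\wedge\near(v_2,v_0)\wedge v_1\ne v_2 .
\end{multline*}
If $\delta$ is a prefix dependency, choose $\bu_i$ extending $\bw$. Let $\Pi_\delta$ consist of $\pi(\delta,[\bp])$ and $\pi(\delta,[\bp]k^\circ)$, for all prefixes $\bp k$ of $\bu_i$ such that $\bw$ is a prefix of $\bp$. If $\delta$ is a fork, with $\bu_i=\bp h$ and $\bw=\bp h'$, let $\Pi_\delta$ consist of $\pi(\delta,[\bp]\ell)$.

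\begin{lem}\label{lem:violations}
Let $\gB$ be a skeleton with $\gB^+\models\varphi$, and let $\delta\in K$. If $\gB$ avoids $\Pi_\delta$, then $\gB^+\models\delta$. The converse holds for the skeletons of Lemma~\ref{lem:exists}.
\end{lem}
\begin{proof}
Say that $a,b$ \emph{agree} if $a\cdot\bu_j=b\cdot\bu_j$ for all $j$.

Let $\delta$ be a prefix dependency. Each route $R$ used in $\Pi_\delta$ defines a function whose value at $a$ is determined by $a\cdot\bw$. So a match yields a violation. Conversely, suppose that $a,b$ agree and $a\cdot\bw\ne b\cdot\bw$. Then, for one of the listed prefixes $\bp k$, the elements $a'=a\cdot\bp$ and $b'=b\cdot\bp$ are distinct, while $a'\cdot k=b'\cdot k$. We apply~\eqref{eq:half}. If $k^\circ(a')=k^\circ(b')$, then $\pi(\delta,[\bp])$ has a match sending $v_0$ to this element. Otherwise, $\pi(\delta,[\bp]k^\circ)$ has a match sending $v_0$ to $a'\cdot k$.

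Let $\delta$ be a fork. If $a,b$ agree, then by~\eqref{eq:poles} the elements $\ell(a\cdot\bp)$ and $\ell(b\cdot\bp)$ have a common $h$-successor in $\gB$, which can serve as $v_0$. Hence $\gB$ avoids $\Pi_\delta$ if and only if
\[
\ell(a\cdot\bp)=\ell(b\cdot\bp)\quad\text{whenever $a,b$ agree.}
\]
By~\eqref{eq:poles}, this condition implies $\delta$. Conversely, if $\delta$ holds and $a,b$ agree, then $a\cdot\bp$ and $b\cdot\bp$ have the same image under both $f$ and $g$. In a skeleton of Lemma~\ref{lem:exists}, they then have the same image under $\ell$.
\end{proof}

\section{Complexity and Classification}\label{sec:complexity}

\begin{thm}\label{thm:upper}
The satisfiability and finite satisfiability problems for $\varphi\wedge\Delta\wedge K$, where $\varphi$ is a $\GC$-sentence, $\Delta$ a database and $K$ a tame set of dependencies, are decidable. For every fixed bound on the arity of the dependencies, both are \dexp-complete.
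\end{thm}
\begin{proof}
Hardness follows from Theorem~\ref{thm:gc}. For the upper bounds, let $\psi$ be as in Lemma~\ref{lem:express}, and let $\Delta'$ be $\Delta$ together with $\neg\sat(c)$ for each constant $c$. Let $\Pi$ consist of the members of $\Pi_\delta$, for $\delta\in K$, and the patterns
\[
(\ell_{\sat}h)(v,v')\wedge\near(v,v'),\qquad(\ell_{\sat}h)(v,v')\wedge(\ell_{\sat}h')(v',v).
\]
Given (S1), avoiding these last patterns is equivalent to (S4). We claim that $\varphi\wedge\Delta\wedge K$ has a (finite) model if and only if $\psi\wedge\Delta'$ has a (finite) $M$-blocked model avoiding $\Pi$.

Note first that, if no constant is a satellite, restoration leaves all ground literals unchanged. The forward direction now follows from Lemmas~\ref{lem:exists}, \ref{lem:express} and~\ref{lem:violations}. For the converse, let $\gB$ be an $M$-blocked model of $\psi\wedge\Delta'$ avoiding $\Pi$. Then $\psi$ gives (S1) and (S3), the condition on $t$ gives (S2), and the patterns give (S4). So $\gB$ is a skeleton, and $\gB^+\models\varphi\wedge\Delta\wedge K$ by Lemmas~\ref{lem:express} and~\ref{lem:violations}. The domain is the same in both directions.

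If the arities are at most $n$, each pattern in $\Pi$ has at most $2n+4$ atoms. Lemmas~\ref{lem:blocks} and~\ref{lem:patterns} therefore reduce our problems to the corresponding problems for $\GC$, and do so in polynomial time for fixed $n$. Theorem~\ref{thm:gc} completes the proof.
\end{proof}

\begin{cor}\label{cor:class}
Let $\nu$ assign to each shape a value in $\mathbb N\cup\{\infty\}$. Consider satisfiability and finite satisfiability for inputs $\varphi\wedge\Delta\wedge K$ in which $K$ is promised to contain at most $\nu(S)$ dependencies of each shape $S$.
\begin{enumerate}
\item[(i)] If $\nu$ is positive on some wide shape, or its values on fork shapes sum to at least $2$, then both problems are undecidable.
\item[(ii)] Otherwise both are decidable. They are \dexp-complete if the shapes on which $\nu$ is positive have bounded arity.
\end{enumerate}
\end{cor}
\begin{proof}
In case (i), one of the sets $K$ of Theorem~\ref{thm:lower} is allowed. In case (ii), every allowed set is tame.
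\end{proof}

Thus no further shape, and no further copy of a shape, can be added to the decidable case with one fork. The classification is by shape: we have not determined the status of every individual wide dependency with repeated letters, such as $ff\to g$.

\end{document}
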